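# One random shuffle accelerates over-relaxed coordinate descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbing a gradient flow by a fixed random skew-symmetric matrix has been proposed as a way to speed up convex optimization. We show that such a perturbation can give a square-root speed-up in discrete time at no extra cost: it suffices to shuffle the coordinates once and run successive over-relaxation (SOR). Let $H$ be any $d\times d$ positive definite matrix with unit diagonal and extreme eigenvalues $m\le M$, and let $v=\max_i(H^{-1})_{ii}$. For a quadratic with Hessian $H$ plus any separable convex function, we prove that with high probability $O(M\sqrt{v/m}\,\log d)$ sweeps halve the optimality gap. For bounded $M$ and $v$, this is the accelerated rate $\sqrt\kappa$, $\kappa=M/m$, up to a logarithm. It requires no momentum and no assumption on the signs or zeros of $H$, whereas earlier bounds for general matrices are linear in $1/m$. No order and no relaxation parameter can improve the dependence on $m$, $M$ and $v$. We also give a two-sided estimate for each sparse matrix, and a matrix on which one shuffle needs $\tilde O(\sqrt\kappa)$ sweeps while the given order, reshuffling and independent sampling all need $\Omega(\kappa)$.

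**Keywords:** Convex optimization, skew-symmetric matrices, coordinate descent, over-relaxation, random ordering

## 1. INTRODUCTION

Breaking reversibility is an established way to speed up sampling. A skew-symmetric term in the drift of the Langevin dynamics preserves the target distribution and can shorten the approach to it (Hwang et al., 2005; Lelièvre et al., 2013). Futami et al. (2021) carried this idea to optimization with two design principles. The skew-symmetric matrix should be drawn at random and then kept fixed, and the discretization should respect the fact that the skew-symmetric term conserves the objective. Their discrete-time guarantee is a rate strictly better than that of gradient descent, by an unspecified amount. It leaves open whether such a perturbation can change the order of the iteration count.

Both principles are realized by a classical algorithm. A sweep of SOR is an energy-respecting discretization of a skew-symmetrically perturbed gradient flow, and the perturbation is determined by the order of the coordinates. Shuffling the coordinates once therefore produces a fixed random perturbation.

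This leads to an old question about SOR. Young (1954) proved that over-relaxation reduces the number of sweeps from $\kappa$ to $\sqrt\kappa$ for consistently ordered matrices. Kahan (1958) obtained the same order for matrices with nonpositive off-diagonal entries. For general positive definite matrices, the published spectral bounds that we know of remain linear in $1/m$, even for the best order (Oswald and Zhou, 2017).

We prove that, for every positive definite matrix, one random shuffle gives the sweep count

$$O\Big(M\sqrt{v/m}\,\log d\Big),\qquad v=\max_i\,(H^{-1})_{ii}. \tag{1}$$

The number $v$ is known in statistics as the largest variance inflation factor. It never exceeds $1/m$, and it stays bounded when the small eigenvalues are few and their eigenvectors are spread out. This holds, for example, for finite element discretizations of three-dimensional elasticity.

Two obstacles must be overcome. First, earlier analyses of random orders bound the norm of the triangular part of $H$, which does not become small after shuffling. We show instead that shuffling makes the perturbation small *between vectors of low energy*, at all energy scales simultaneously. This confines the numerical range of the triangular part to a disc of controlled radius.

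Second, constraints and nonsmooth terms make the iteration nonlinear, so eigenvalues do not control it. We convert the disc condition into a Lyapunov function by a theorem of Ando.

Finally, we prove that (1) is optimal up to the logarithm, and that both shuffling and keeping the shuffle fixed are necessary in general.

## 2. PRELIMINARIES

This section fixes the problem and identifies the perturbation contained in SOR. We write $\|\cdot\|$ for the Euclidean and operator norms. The letter $C$ denotes absolute constants, and $d\ge2$.

### 2.1. Coordinate descent and over-relaxation

We minimize

$$F(x)=\tfrac12x^\top Hx-b^\top x+\sum_{i=1}^d g_i(x_i), \tag{2}$$

where $H$ is symmetric positive definite and each $g_i$ is proper, closed and convex. This covers linear systems, box constraints and $\ell_1$ penalties. After rescaling the coordinates, $H_{ii}=1$. With $m$, $M$ and $v$ as above,

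$$m\le1\le M,\qquad 1\le v\le 1/m\le \operatorname{Tr}H^{-1}\le dv. \tag{3}$$

Given $\omega\in(0,2)$ and an order of the coordinates, one *sweep* performs, for each $i$ in that order,

$$x_i\leftarrow\operatorname{prox}_{\omega g_i}\big(x_i-\omega(Hx-b)_i\big). \tag{4}$$

For $g=0$ this is SOR, and for interval constraints it is projected SOR (Cryer, 1971). We denote by $x^k$ the point after $k$ sweeps, assume $F(x^0)<\infty$, and write $F^*=\min F$.

### 2.2. Over-relaxation as a perturbed gradient flow

Let $L_{ij}=H_{ij}$ if $j$ precedes $i$, and $L_{ij}=0$ otherwise. Define

$$J=\tfrac12(L-L^\top),\qquad A=\tfrac12I+L=\tfrac12H+J,\qquad \varepsilon=\frac1\omega-\frac12>0.$$

By the optimality condition of the proximal map, a sweep from $x$ to $y$ satisfies $(I/\omega+L)(y-x)+Hx-b+q=0$ with $q_i\in\partial g_i(y_i)$. Equivalently,

$$(\varepsilon I+J)(y-x)=-\Big(H\,\frac{x+y}2-b+q\Big). \tag{5}$$

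This discretizes the flow

$$(\varepsilon I+J)\frac{dx}{dt}\in-\partial F(x), \tag{6}$$

using the midpoint rule for the quadratic part and the backward Euler rule for the rest. In (6) the perturbation multiplies the velocity. When $J^2=-I$, this is a time change of the flow of Futami et al. (2021), with strength $1/\varepsilon$. Taking $\omega$ close to $2$ thus makes the perturbation strong.

## 3. PROPOSED METHOD

The method is to draw one uniformly random order and use it in every sweep. We study the resulting matrix $J$, then the continuous and discrete dynamics, and lastly the choice of $\omega$.

### 3.1. Theoretical properties of the random perturbation

For a unit vector $z\in\mathbb C^d$, write $h=z^*Hz$ and $\mathrm i\beta=z^*Jz$. Both $h$ and $\beta$ are real. We define the *tangent radius* of an order by

$$R=\max_{\|z\|=1}\frac{|z^*Az|^2}{z^*Hz}=\max_{\|z\|=1}\Big(\frac h4+\frac{\beta^2}h\Big)\ \ge\ \frac M4. \tag{7}$$

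It is the smallest $r$ such that the disc $\{w:|w-r|\le r\}$ contains the numerical range of $A$. If a vector with $h\approx m$ has $|\beta|\approx1$, then $R$ is at least of order $1/m$. The following proposition, our central estimate, limits this effect for a random order.

**Proposition 1** *There is an absolute constant $C_0$ with the following property. Let $\delta\in(0,1)$ and $\ell=\log(2d/\delta)$. With probability at least $1-\delta$, a uniformly random order satisfies*

$$R\le R_0:=C_0\,vM\ell\,(M+\ell). \tag{8}$$

**Proof (Outline)** Generate the order by sorting independent uniform variables. Then $J$ is the sum of a commutator with $H$ and a degenerate matrix-valued $U$-statistic $W$. The commutator contributes at most $\sqrt{Mh}$ to $|\beta|$. Vectors of energy $h\approx\lambda$ are controlled through $U=(I+H/\lambda)^{-1/2}$, whose columns have squared norm at most $\lambda v$. This incoherence makes $\|UWU\|$ proportional to $\sqrt{\lambda v}$. Only $O(\log d)$ values of $\lambda$ are needed. Appendix A gives the full proof. ■

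For sparse matrices, we can identify the size of $R$ for each individual $H$. Put $U_\lambda=(I+H/\lambda)^{-1/2}$ and

$$X_{ij}^\lambda=H_{ij}\,U_\lambda(e_ie_j^\top-e_je_i^\top)U_\lambda,\qquad \Gamma=\sup_{\lambda>0}\frac1\lambda\Big\|\sum_{i<j}X^\lambda_{ij}(X^\lambda_{ij})^\top\Big\|.$$

The number $\Gamma$ does not depend on the order.

**Proposition 2** *We always have $\Gamma\le2Mv$. If $H$ has at most $\Delta$ nonzero entries per row, then for a uniformly random order,*

$$\frac{1+\Gamma}{31}\le\mathbb E R\le C\Delta^2(1+\Gamma)\log(2d+\log\kappa).$$

The proof is in Appendix B.

### 3.2. Continuous dynamics

The role of $R$ is easiest to see when $b=0$ and $g=0$. If $e^{-st}z$ solves (6) and $\|z\|=1$, then $s(\varepsilon+\mathrm i\beta)=h$. Hence

$$\frac1{\operatorname{Re}s}=\frac\varepsilon h+\frac{\beta^2}{\varepsilon h}\le\frac\varepsilon m+\frac R\varepsilon.$$

The first term reflects friction and the second reflects weakly damped rotation. At $\varepsilon=\sqrt{Rm}$ their sum is $2\sqrt{R/m}$. We next obtain the same balance for the nonlinear discrete iteration.

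### 3.3. Discretization

**Proposition 3** *Fix any order. For every $\omega\in(0,2)$, a sweep from $x$ to $y$ satisfies*

$$F(y)+\varepsilon\|y-x\|^2\le F(x). \tag{9}$$

*Moreover, for every $r\ge R$,*

$$F(x^k)-F^*\le\Big(3+\frac{8\varepsilon^2}{rm}\Big)\Big(1+\frac1\tau\Big)^{-k}\big(F(x^0)-F^*\big),\qquad \tau=\frac{3r}{4\varepsilon}+\frac{2\varepsilon}m. \tag{10}$$

*Here $m$ may be replaced by any positive lower bound on the smallest eigenvalue.*

**Proof (Outline)** Testing (5) against $y-x$ gives (9). Testing it against the error at $y$ bounds $F(y)-F^*$ by a telescoping term and a cross term involving $A$. By (7) and Ando's theorem, the cross term also telescopes, up to $\frac r2\|y-x\|^2$. This remainder is absorbed by (9). See Appendix C. ■

Taking $r=R_0$ and $\varepsilon=\sqrt{R_0m}/2$ gives our main result.

**Theorem 4** *Let $H$ be any symmetric positive definite matrix with unit diagonal. Draw one uniformly random order, and set $\omega=2/(1+\sqrt{R_0m})$ with $R_0$ from (8). With probability at least $1-\delta$, simultaneously for all $b$, $g$, $x^0$ and $k$,*

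$$F(x^k)-F^*\le5\Big(1+\frac25\sqrt{\frac m{R_0}}\Big)^{-k}\big(F(x^0)-F^*\big).$$

*In particular, the gap is reduced by a factor $\eta\in(0,1)$ within*

$$C\,M\sqrt{\frac vm}\;\log\frac{2d}\delta\;\log\frac e\eta$$

*sweeps.*

**Necessity of the disc condition:** For bounded $M$, the radius $R$ characterizes the rate that is robust to adding an $\ell_2$ regularizer. For a positive definite $Q$, let $T(Q,\omega)$ be the least number of linear SOR sweeps that halves the norm $\sqrt{x^\top Qx}$ of every initial error. For a given order, set

$$T_*=\inf_{0<\omega<2}\ \sup_{\lambda\ge0}\ T(H+\lambda I,\omega).$$

**Proposition 5** *For every $H$ and every order,*

$$\frac14\sqrt{\frac R{(1+M)m}}\le T_*\le C\sqrt{\frac Rm}.$$

The proof is in Appendix D. If $H$ has at most $\Delta$ nonzero entries per row, then $M\le\Delta$. Propositions 2 and 5 then give

$$c_\Delta\,\frac{1+\Gamma}m\le\mathbb E\,T_*^2\le C_\Delta\,\frac{1+\Gamma}m\,\log(2d+\log\kappa),$$

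with positive constants depending only on $\Delta$.

### 3.4. Tuning the relaxation parameter

By (9), a badly chosen $\omega$ never increases $F$. We can therefore run the method without knowing $m$, $M$ or $v$.

**Algorithm 1** Shuffle-once SOR without spectral information

```
Draw one uniformly random order and keep it.
for j = 1, 2, ... do
    for i = -j, ..., j do
        Perform 2^j sweeps with ω = 2 / (1 + 2^(i+1)).
```

**Proposition 6** *Algorithm 1 reduces the gap by a factor $\eta$ within $CK\log K$ sweeps, where $K=2+\sqrt{R/m}\,\log(e/\eta)$.*

**Proof** Choose $\varepsilon=2^i$ in $[\sqrt{Rm}/4,\sqrt{Rm}/2]$. In (10) with $r=R$, the prefactor is at most $5$ and $\tau\le4\sqrt{R/m}$. Since $R\ge1/4$ and $m\le1$, we have $2^{|i|}\le16\sqrt{R/m}$. Thus, once $2^j\ge CK$, round $j$ uses this $\varepsilon$ for enough sweeps. The other sweeps do not increase $F$, and the first $j$ rounds contain $O(j2^j)$ sweeps. ■

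## 4. DISCUSSION AND RELATED WORK

We compare our results with the theory of SOR, with other coordinate methods, and with sampling.

### 4.1. Relation to the classical theory of SOR

By (7), $R\le1/2$ is equivalent to $I+e^{\mathrm i\theta}L+e^{-\mathrm i\theta}L^\top\succeq0$ for all $\theta$. This holds in the settings of Young (1954) and Kahan (1958), so Proposition 1 supplies a substitute for their structural hypotheses. Fix and Larsen (1971) studied SOR specifically for finite element matrices.

Expressing SOR eigenvalues through Rayleigh quotients is classical. The view of SOR as damped dynamics goes back to Garabedian (1956), and Miyatake et al. (2018) identified it as a discrete gradient method.

The closest deterministic criterion that we know is $AA^\top\preceq rH$, which yields $O(\sqrt{r/m})$ sweeps for linear problems (Samarskii and Nikolaev, 1989; Hackbusch, 1994). It implies $R\le r$, but it is too strong for random orders. For a unit eigenvector $u$ with eigenvalue $m$, the decomposition (11) below gives

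$$\mathbb E\|A^\top u\|^2\ge\frac1{12}\sum_{i\ne j}H_{ij}^2u_j^2.$$

The best constant in that criterion thus has mean $\Omega(1/m)$ whenever the off-diagonal rows have norms bounded below.

### 4.2. Relation to random orderings

Oswald and Zhou (2017) is the closest earlier work. They call the linear version of our iteration *preshuffled SOR*. With the best $\omega$, their bounds give $O(M/m)$ sweeps for a suitable fixed order and for reshuffling. This removes a factor $\log d$ from the bound of Oswald (1994) for arbitrary orders. They also ask for techniques finer than norm estimates of $L$. Up to the logarithm, (1) improves $M/m$ by the factor $(vm)^{-1/2}$, which ranges from $1$ to $\sqrt d$.

Independent coordinate sampling needs $O(1/m)$ sweeps, which is better than (1) when $M$ is large. Sun and Ye (2021) showed that cyclic orders can indeed be much slower in that regime. For constrained problems, see Luo and Tseng (1992) on linear convergence, and Gladin and Ibodova (2026) on the one-sweep contraction of exact coordinate minimization.

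### 4.3. Relation to momentum methods

Accelerated coordinate methods attain square-root rates without any dependence on $v$ (Nesterov, 2012; Lee and Sidford, 2013; Lin et al., 2023). We do not improve their complexity bounds. They maintain auxiliary vectors, whereas (4) is stationary, monotone and stores only $x$. Theorem 4 shows how much acceleration a fixed skew-symmetric perturbation provides by itself.

### 4.4. Relation to sampling

Let $g=0$ and add independent $\mathcal N(0,\omega(2-\omega))$ noise to each update (4). The result is the sampler of Adler (1981) for $\mathcal N(H^{-1}b,H^{-1})$. The difference of two copies driven by the same noise follows SOR with $b=0$. Hence the bound of Theorem 4 also holds for the squared 2-Wasserstein distance to the target, measured in the $H$-norm. Here $v$ is the largest ratio of a marginal variance to the corresponding conditional variance.

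## 5. LOWER BOUNDS AND EXAMPLES

In Sections 5.1 and 5.2 we take $b=0$ and $g=0$, and $\rho$ denotes the spectral radius of one sweep. The proofs are in Appendix E.

### 5.1. Optimality of the rate

**Proposition 7** *Let $M\ge3$ be an integer, $v\ge4000$ and $0<m\le1/v$. There is a matrix $H$ of dimension $M+\lceil1/m\rceil$, with unit diagonal, spectrum in $[m,M]$ and $\max_i(H^{-1})_{ii}\le v$, such that for every order and every $\omega\in(0,2)$,*

$$\rho\ge1-\frac CM\sqrt{\frac mv}.$$

By (3), these parameters cover the whole possible range up to constant factors. Thus the worst-case sweep count of SOR is $\tilde\Theta(M\sqrt{v/m})$, both for the best order and for a random one.

### 5.2. The order must be shuffled, and only once

**Proposition 8** *For every sufficiently large $d$, there is a $d\times d$ matrix $H$ with unit diagonal, $m=1/d$, $M\le2$ and $v\le3$ such that the following hold for every $\omega\in(0,2)$.*

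1. *In the order $1,\dots,d$, we have $\rho\ge1-C/d$.*
2. *Suppose that each sweep uses a fresh uniformly random order, or that each sweep uses $d$ independent uniformly random coordinates. Then for some $x^0\ne0$ and all $k$, we have $\mathbb EF(x^k)\ge(1-C/d)^{2k}F(x^0)$.*

These three rules need $\Omega(d)$ sweeps per constant-factor reduction. By Theorem 4, one shuffle needs $O(\sqrt d\log d)$.

### 5.3. Elliptic systems

Consider Lagrange elements of fixed degree on a shape-regular, quasi-uniform mesh of width $1/N$ in a bounded Lipschitz polyhedron in $\mathbb R^3$. Let $a$ be a symmetric local bilinear form with $a(u,u)\asymp\|u\|_{H^1}^2$ on the finite element space. The functions may be vector-valued, as in linear elasticity with rough coefficients. The stiffness matrix $S$ need not satisfy the hypothesis of Young or that of Kahan.

Let $x$ be the vector of nodal values of $u$. Scaling gives $S_{ii}\asymp N^{-1}$ and $\|u\|_{L^2}^2\asymp N^{-3}\|x\|^2$, so $m\gtrsim N^{-2}$. The inverse and Sobolev inequalities give

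$$x_i^2\le\|u\|_{L^\infty}^2\lesssim N\|u\|_{L^6}^2\lesssim N\,x^\top Sx.$$

Hence $(S^{-1})_{ii}\lesssim N$ and $v=\max_iS_{ii}(S^{-1})_{ii}=O(1)$. By Proposition 2 and Markov's inequality, $R=O(\log N)$ with probability $0.99$. Proposition 3 then gives $O(N\sqrt{\log N})$ sweeps per digit of accuracy, compared with $O(N^2)$ from the bounds in Section 4.2. The same count holds under arbitrary bounds on the nodal values, as in obstacle and contact problems.

## 6. CONCLUSION

A single shuffle turns SOR into a gradient scheme with a fixed random skew-symmetric perturbation. We proved that this scheme needs $\tilde O(M\sqrt{v/m})$ sweeps on every positive definite quadratic with a separable convex term, and that this dependence is optimal for SOR. For bounded $M$ and $v$, the perturbation changes the order of convergence from $\kappa$ to $\sqrt\kappa$ at no additional cost per sweep.

Two questions remain. We do not know the exact logarithmic factor. Our argument also needs the nonseparable part of $F$ to be quadratic, since otherwise the induced perturbation depends on the current point.

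## Appendix A. Proof of Proposition 1

### A.1. Probabilistic tools

For a random matrix $Y$, write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. Let $p\ge2\log(2d)$. The following bounds are obtained by integrating the tail estimates in Theorems 4.1.1 and 5.1.1 of Tropp (2015).

**(K)** For fixed $d\times d$ or $d\times1$ matrices $Y_i$ and independent uniform signs $\xi_i$,

$$\Big\|\sum\xi_iY_i\Big\|_{L^p}\le C\sqrt p\,\max\Big\{\Big\|\sum Y_iY_i^\top\Big\|,\Big\|\sum Y_i^\top Y_i\Big\|\Big\}^{1/2}.$$

**(Ch)** For independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le a$,

$$\Big\|\sum Y_i\Big\|_{L^p}\le C\Big(\Big\|\sum\mathbb EY_i\Big\|+pa\Big).$$

We also use symmetrization: $\|\sum Y_i\|_{L^p}\le2\|\sum\xi_iY_i\|_{L^p}$ for independent centered $Y_i$.

### A.2. Decomposition of the perturbation

Let $t_1,\dots,t_d$ be independent and uniform on $[0,1]$, and order the coordinates by increasing $t_i$. Then $J_{ij}=\frac12\operatorname{sign}(t_i-t_j)H_{ij}$.

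Let $\varphi(s)=\frac12-(s-\lfloor s\rfloor)$. For $0<|s|<1$, we have $\frac12\operatorname{sign}(s)=s+\varphi(s)$. With $B=H-I$ and $\Theta=\operatorname{diag}(t_i-\frac12)$, it follows that

$$J=(\Theta H-H\Theta)+W,\qquad W_{ij}=\varphi(t_i-t_j)B_{ij}. \tag{11}$$

For $i\ne j$, conditionally on either $t_i$ or $t_j$, the variable $\varphi(t_i-t_j)$ is uniform on $(-\frac12,\frac12)$. Since $0\prec H\preceq MI$ and $H_{ii}=1$,

$$\|B\|\le M,\qquad \sum_jB_{ij}^2\le(H^2)_{ii}\le M. \tag{12}$$

For a unit vector $z$ with $h=z^*Hz$, and any $\lambda>0$,

$$|z^*(\Theta H-H\Theta)z|\le2\|\Theta z\|\,\|Hz\|\le\sqrt{Mh}, \tag{13}$$

$$|z^*Wz|\le\|U_\lambda^{-1}z\|^2\,\|U_\lambda WU_\lambda\|=(1+h/\lambda)\,\|U_\lambda WU_\lambda\|. \tag{14}$$

### A.3. One energy scale

**Lemma 1** *Let $U$ be a fixed symmetric matrix with $\|U\|\le1$ whose columns satisfy $\|u_i\|^2\le\mu$. For $p\ge2\log(2d)$,*

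$$\|UWU\|_{L^p}\le C\sqrt\mu\,\big(M\sqrt p+p\sqrt M\big).$$

**Proof** We use decoupling followed by matrix concentration, a standard route for such sums (de la Peña and Giné, 1999; Minsker and Wei, 2019).

*Decoupling.* Let $t'$ be an independent copy of $t$, and put $W'_{ij}=\varphi(t_i-t'_j)B_{ij}$. For a uniformly random subset $\mathcal I$ of the indices, $B_{ii}=0$ gives

$$UWU=4\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I,\,j\notin\mathcal I}\varphi(t_i-t_j)B_{ij}u_iu_j^\top.$$

For fixed $\mathcal I$, replacing $t_j$ by $t'_j$ does not change the law of the sum. The resulting sum is the conditional expectation of $UW'U$ given $(t_i)_{i\in\mathcal I}$ and $(t'_j)_{j\notin\mathcal I}$, because every other term has conditional mean zero. Jensen's inequality gives $\|UWU\|_{L^p}\le4\|UW'U\|_{L^p}$.

*Reduction to the rows.* Let $w_i^\top$ be row $i$ of $W'$. Then $UW'U=\sum_iY_i$ with $Y_i=u_i(Uw_i)^\top$. Given $t'$, these matrices are independent and centered. Since $\sum u_iu_i^\top=U^2\preceq I$,

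$$\Big\|\sum Y_iY_i^\top\Big\|\le\max_i\|Uw_i\|^2,\qquad \Big\|\sum Y_i^\top Y_i\Big\|\le\mu\Big\|\sum w_iw_i^\top\Big\|=\mu\|W'\|^2.$$

Symmetrization and (K) yield

$$\|UW'U\|_{L^p}\le C\sqrt p\,\Big(\big\|\max_i\|Uw_i\|\big\|_{L^p}+\sqrt\mu\,\|W'\|_{L^p}\Big). \tag{15}$$

*The first term.* Given $t_i$, the vector $Uw_i=\sum_j\varphi(t_i-t'_j)B_{ij}u_j$ is a sum of independent symmetric vectors. By (12), their squared norms sum to at most $\mu M$. Thus (K) gives $\|Uw_i\|_{L^p}\le C\sqrt{p\mu M}$. Taking the maximum over $i$ costs a factor $d^{1/p}\le e$.

*The second term.* Given $t'$, the matrices $w_iw_i^\top$ are independent and have norm at most $M$. With $D_s=\operatorname{diag}(\varphi(s-t'_j))$,

$$\sum_i\mathbb E\big[w_iw_i^\top\mid t'\big]=\int_0^1D_sB^2D_s\,ds\preceq M^2I.$$

By (Ch), $\|W'\|_{L^p}^2\le C(M^2+pM)$. Substituting both estimates into (15) proves the lemma. ■

### A.4. All energy scales

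Take $p=2\ell$ and $\lambda_j=2^{-j}/v$ for $0\le j\le\lfloor\log_2d\rfloor$. We have

$$\|U_\lambda e_i\|^2=\lambda\big((H+\lambda I)^{-1}\big)_{ii}\le\lambda v. \tag{16}$$

Apply Lemma 1 to $U=I$ and to each $U_{\lambda_j}$, at most $2d$ matrices in total. By Markov's inequality, each norm exceeds $e$ times its $L^p$ bound with probability at most $e^{-p}\le\delta/(2d)$. Hence, with probability at least $1-\delta$,

$$\|W\|\le\Psi,\qquad \|U_{\lambda_j}WU_{\lambda_j}\|\le\Psi\sqrt{\lambda_jv}\quad\text{for all }j,$$

where $\Psi=C(M\sqrt\ell+\ell\sqrt M)$.

Let $z$ be any unit vector. If $h>1/v$, then $|z^*Wz|\le\Psi\le\Psi\sqrt{vh}$. Otherwise, (3) gives $1/(dv)\le h\le1/v$, so $\lambda_j/2<h\le\lambda_j$ for one of the chosen $j$. Then (14) gives $|z^*Wz|\le3\Psi\sqrt{vh}$. In both cases, (11) and (13) imply $|\beta|\le(\sqrt M+3\Psi\sqrt v)\sqrt h$. Therefore

$$R\le\frac M4+\big(\sqrt M+3\Psi\sqrt v\big)^2\le C_0\,vM\ell(M+\ell).\qquad■$$

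## Appendix B. Proof of Proposition 2

Let $u_i=U_\lambda e_i$. We have

$$X_{ij}^\lambda(X_{ij}^\lambda)^\top\preceq2H_{ij}^2\big(\|u_j\|^2u_iu_i^\top+\|u_i\|^2u_ju_j^\top\big).$$

Summing over $i<j$ and using (12) and (16) gives $\Gamma\le2Mv$.

Since $\varphi$ is odd away from the integers,

$$U_\lambda WU_\lambda=\sum_{i<j}\varphi(t_i-t_j)X^\lambda_{ij}.$$

On the edges of any forest, the coefficients $\varphi(t_i-t_j)$ are independent and uniform on $(-\frac12,\frac12)$. To see this, reveal the $t_i$ outward from a root of each tree. In particular, any two distinct coefficients are independent, with mean zero and variance $1/12$.

**Lower bound:** By (7), (11) and (13), every $z\in\mathbb C^d$ satisfies

$$|z^*Wz|\le(\sqrt R+\sqrt M)\,\|z\|\sqrt{z^*Hz}\le\tfrac32\sqrt{R\lambda}\,\|U_\lambda^{-1}z\|^2,$$

where we used $M\le4R$. The matrix $U_\lambda WU_\lambda$ is skew-symmetric, hence normal, so its norm is at most $\frac32\sqrt{R\lambda}$. Consequently,

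$$\frac1{12}\Big\|\sum_{i<j}X^\lambda_{ij}(X^\lambda_{ij})^\top\Big\|=\big\|\mathbb E\,(U_\lambda WU_\lambda)(U_\lambda WU_\lambda)^\top\big\|\le\frac94\lambda\,\mathbb ER.$$

Thus $\Gamma\le27\,\mathbb ER$. Adding $1\le4\,\mathbb ER$ proves the lower bound.

**Upper bound:** At each vertex of the graph of $H$, give distinct colors to the edges that lead to smaller indices. This splits the graph into at most $\Delta$ forests. Applying (K) to each forest, conditionally on the absolute values of the coefficients, gives

$$\|U_\lambda WU_\lambda\|_{L^p}\le C\Delta\sqrt{p\lambda\Gamma}.$$

Use the $N=1+\lceil\log_2\kappa\rceil$ scales $\lambda_j=2^jm$, $0\le j<N$, and take $p=2\log(2d+N)$. Then $Z=\max_j\lambda_j^{-1/2}\|U_{\lambda_j}WU_{\lambda_j}\|$ satisfies $\mathbb EZ^2\le C\Delta^2p\Gamma$.

For each unit vector $z$, some $\lambda_j$ lies in $[h,2h)$, so (14) gives $|z^*Wz|\le Z\sqrt{8h}$. With (13), we obtain $R\le M/4+2M+16Z^2$. Finally, $M\le\Delta$ because $|H_{ij}|\le1$. ■

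## Appendix C. Proof of Proposition 3

We use the following theorem of Ando (1973); see also Bhatia (2007, Theorem 3.5.1). *If a square matrix $Y$ satisfies $|z^*Yz|\le1$ for all complex unit vectors $z$, then there is a Hermitian $Z$ such that*

$$\begin{pmatrix}I+Z&Y\\Y^*&I-Z\end{pmatrix}\succeq0.$$

Translate so that the minimizer of $F$ is $0$ and $F^*=0$. The function $G(x)=F(x)-\frac12x^\top Hx$ is convex, with $G(0)=0$ and $0\in\partial G(0)$. Hence $G\ge0$ and

$$F(x)\ge\tfrac12x^\top Hx\ge\tfrac m2\|x\|^2. \tag{17}$$

Since $A+A^\top=H$, equation (5) becomes

$$\varepsilon(y-x)+Ay+A^\top x+q=0,\qquad q\in\partial G(y). \tag{18}$$

**Energy inequality:** Multiply (18) by $(y-x)^\top$. We have

$$(y-x)^\top(Ay+A^\top x)=\tfrac12y^\top Hy-\tfrac12x^\top Hx,\qquad q^\top(y-x)\ge G(y)-G(x).$$

This proves (9).

**Lyapunov function:** Multiply (18) by $y^\top$. Using $q^\top y\ge G(y)$ and $2y^\top(y-x)\ge\|y\|^2-\|x\|^2$, we get

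$$F(y)+\frac\varepsilon2\big(\|y\|^2-\|x\|^2\big)+x^\top Ay\le0. \tag{19}$$

For a complex unit vector $z$, (7) gives

$$|1-z^*Az/r|^2=1-h/r+|z^*Az|^2/r^2\le1.$$

So Ando's theorem applies to $Y=I-A/r$. Evaluate the block matrix at $(x,-y)$ and let $P=\frac r2\operatorname{Re}Z$, with the real part taken entrywise. For all real $x$ and $y$,

$$x^\top Ay+\frac r2\|y-x\|^2\ge y^\top Py-x^\top Px. \tag{20}$$

Define

$$V(x)=\frac r{2\varepsilon}F(x)+\frac\varepsilon2\|x\|^2+x^\top Px.$$

Combining (19), (20) and (9) shows that every sweep satisfies

$$V(y)+F(y)\le V(x). \tag{21}$$

**Comparison with $F$:** For any real vector $u$, apply (20) to the pair $(1-s)u$, $(1+s)u$. This gives

$$4s\,u^\top Pu\le\tfrac12u^\top Hu+2rs^2\|u\|^2\qquad\text{for all }s\in\mathbb R.$$

Taking $s=\pm\varepsilon/r$ and using (17),

$$|u^\top Pu|\le\frac r{4\varepsilon}F(u)+\frac\varepsilon2\|u\|^2.$$

Therefore $\frac r{4\varepsilon}F\le V\le\tau F$. By (21), $(1+1/\tau)V(y)\le V(x)$. Iterating gives (10), since $4\varepsilon\tau/r=3+8\varepsilon^2/(rm)$. ■

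## Appendix D. Proof of Proposition 5

**Upper bound:** Normalizing the diagonal of $H+\lambda I$ replaces $A$ by $(A+\frac\lambda2I)/(1+\lambda)$. The disc $|w-R|\le R$ is convex and contains $\frac12$, so the tangent radius does not increase. The smallest eigenvalue remains at least $m$. Proposition 3 with $r=R$ and $\varepsilon=\sqrt{Rm}/2$ therefore applies to every $\lambda$.

**Lower bound from friction:** Fix $\omega$, and take $b=0$, $g=0$ and $\lambda=0$. Start at a unit eigenvector with eigenvalue $m$. If the $H$-norm has halved after $k$ sweeps, then $\|x^k-x^0\|\ge\frac12$. Summing (9) and using the Cauchy–Schwarz inequality gives $m/2\ge\varepsilon/(4k)$. Thus

$$T(H,\omega)\ge\frac{\varepsilon}{2m}. \tag{22}$$

**Lower bound from rotation:** Let $z$ attain the maximum in (7), with values $h$ and $\beta$. Put $Q=H+hI$ and

$$E=(1+h)\varepsilon Q^{-1},\qquad K=Q^{-1/2}JQ^{-1/2}.$$

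In the coordinates $Q^{1/2}x$, a sweep for $Q$ is the matrix $G=I-(E+K+\frac12I)^{-1}$. It is a contraction by (9). Also, $\|E\|\le(1+M)\varepsilon/h$.

Choose a unit vector $w$ with $Kw=\mathrm i\nu w$ and $|\nu|=\|K\|\ge|\beta|/(2h)$. Put

$$\sigma=\tfrac12+\mathrm i\nu,\qquad u=(E+K+\tfrac12I)w=\sigma w+Ew,\qquad \zeta=1-1/\sigma.$$

Then $|\zeta|=1$, $\|u\|\ge|w^*u|\ge|\sigma|$ and $Gu-\zeta u=Ew/\sigma$. Telescoping gives

$$\|G^ku-\zeta^ku\|\le k\,\frac{\|E\|}{|\sigma|^2}\,\|u\|.$$

If $\|G^k\|\le\frac12$, the left side is at least $\|u\|/2$. Hence

$$T(Q,\omega)\ge\frac{|\sigma|^2}{2\|E\|}\ge\frac{h+\beta^2/h}{8(1+M)\varepsilon}\ge\frac R{8(1+M)\varepsilon}. \tag{23}$$

The larger of the bounds (22) and (23) is at least their geometric mean, which is the claimed value. ■

## Appendix E. Proofs of the lower bounds

### E.1. Circulant matrices

Let $\zeta$ be an eigenvalue of a sweep, with unit eigenvector $z$. Equation (5) gives $\zeta=(\varepsilon+\mathrm i\beta-h/2)/(\varepsilon+\mathrm i\beta+h/2)$, and so

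$$1-|\zeta|^2=\frac{2\varepsilon}h|1-\zeta|^2. \tag{24}$$

Now let $H$ be an $n\times n$ positive definite circulant with first row $(c_0,\dots,c_{n-1})$, where $c_0=1$ and $c_l=c_{n-l}$. In the natural order, list the initial coordinates followed by the successive updated values as $y_0,y_1,\dots$. Then $y_{s+n}=y_s-\omega\sum_lc_ly_{s+l}$. Thus $r^n$ is an eigenvalue of the sweep whenever $r\ne0$ is a root of

$$\chi(r)=(\varepsilon+\tfrac12)(r^n-1)+\sum_{l=0}^{n-1}c_lr^l. \tag{25}$$

**Lemma 2** *Put $\theta=2\pi/n$ and*

$$\lambda=\sum_lc_l\cos(l\theta),\qquad \gamma=\sum_lc_l\frac ln\sin(l\theta),\qquad \Lambda=\frac12+\sum_{l\ge1}|c_l|.$$

*If $16\Lambda\lambda<\gamma^2$, then for every $\omega\in(0,2)$ the sweep has an eigenvalue with $|\zeta-1|\le8\lambda/|\gamma|$.*

**Proof** The number $\lambda$ is an eigenvalue of $H$, so it is positive. Let $f(u)=\chi(e^{\mathrm i\theta+u/n})$. The symmetry $c_l=c_{n-l}$ gives $f(0)=\lambda$ and $f'(0)=\varepsilon+\lambda/2+\mathrm i\gamma$. For $|u|\le1$,

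$$|f(u)-\lambda-f'(0)u|\le(\varepsilon+\Lambda)|u|^2.$$

Consider the circle $|u|=4\lambda/(\varepsilon+|\gamma|)$. Since $|\gamma|\le\Lambda$, its radius is less than $1/4$. On this circle,

$$|f'(0)u|\ge2\lambda,\qquad |f(u)-f'(0)u|\le\lambda+16\lambda^2\Lambda/\gamma^2<2\lambda.$$

By Rouché's theorem, $f$ has a zero $u$ inside it. The corresponding eigenvalue is $\zeta=e^u$, and $|\zeta-1|\le2|u|\le8\lambda/|\gamma|$. ■

We use two elementary facts. If $e^{\mathrm in\psi}=1$ and $e^{\mathrm i\psi}\neq1$, then $\sum_{l=0}^{n-1}\frac ln\sin(l\psi)=-\frac12\cot(\psi/2)$. Also, $\cot(\pi/s)\ge s/6$ for real $s\ge3$.

### E.2. Proof of Proposition 7

Let $H=H_1\oplus H_2$, where each block has unit diagonal and constant off-diagonal entries. Each block is invariant under permutations, so it suffices to treat the natural order.

The block $H_1$ has size $M$ and off-diagonal entries $1-1/v$, as in the example of Sun and Ye (2021). Its spectrum lies in $[1/v,M]$, so the diagonal of its inverse is at most $v$. In Lemma 2, we have $\lambda=1/v$, $\Lambda\le M$ and

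$$|\gamma|=\tfrac12(1-1/v)\cot(\pi/M)\ge M/24.$$

The hypothesis holds because $vM\ge12000>16\cdot24^2$. Thus some eigenvalue satisfies $|\zeta-1|\le192/(vM)$. Since $h\ge1/v$ on this block, (24) gives

$$1-\rho\le1-|\zeta|^2\le\frac{C\varepsilon}{vM^2}. \tag{26}$$

The block $H_2$ has size $n=\lceil1/m\rceil$ and off-diagonal entries $-a$, where $a=(1-m)/(n-1)$. Its eigenvalues are $m$, on the constant vector, and $1+a\le2$. The diagonal of its inverse is at most $1+1/(nm)\le2$. For $r=e^{-2s/n}$, (25) and the inequality of arithmetic and geometric means give

$$r^{-n/2}\chi(r)=\cosh s-2\varepsilon\sinh s-a\sum_{l=1}^{n-1}r^{l-n/2}\le\cosh s-1+m-2\varepsilon\sinh s.$$

The left side equals $m>0$ at $s=0$. If $\varepsilon\ge\sqrt m$, then at $s=m/\varepsilon\le\sqrt m$ the right side is at most $s^2-m\le0$. So there is a root with $0<s\le m/\varepsilon$, and

$$1-\rho\le1-e^{-2s}\le2m/\varepsilon. \tag{27}$$

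Use (26) when $\varepsilon\le M\sqrt{vm}$ and (27) otherwise. In both cases, $1-\rho\le C\sqrt{m/v}/M$. ■

### E.3. Proof of Proposition 8

Let $m=1/d$, $\theta=2\pi/d$ and $a=(1-m)/(d/2-1)$, so that $2/d\le a\le3/d$. Define

$$H=(1+a)I-a\,\big[\cos((i-j)\theta)\big]_{i,j}.$$

A related cosine matrix is used for a different purpose by Oswald and Zhou (2017). The matrix $H$ has eigenvalue $m$ on the span of $z=(e^{\mathrm ij\theta})_j$ and $\bar z$, and eigenvalue $1+a\le2$ on the orthogonal complement. Hence $v\le1+2/(dm)=3$.

**Given order:** In Lemma 2, we have $\lambda=m$, $\Lambda\le4$ and $\gamma=\frac a4\cot\theta\ge\frac1{24}$. For large $d$, the lemma gives $\rho\ge1-192/d$.

**Reshuffling:** In any order, the sweep maps $z$ to $z-my$, where $(I/\omega+L)y=z$. Since $|L_{ij}|\le a$ and $|z_i|=1$, forward substitution gives

$$|y_i|\le\omega(1+\omega a)^{d-1}\le2e^6.$$

Let $\bar G$ be the sweep matrix averaged over all orders. It commutes with the cyclic shift, which has distinct eigenvalues and has $z$ as an eigenvector. Therefore $\bar Gz=\zeta z$ with $|\zeta-1|\le2e^6m$.

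**Independent sampling:** Here the mean sweep matrix is $\bar G=(I-\omega H/d)^d$. Thus $\bar Gz=\zeta z$ with $\zeta=(1-\omega m/d)^d\ge1-2m$.

In both random cases, take $x^0=\operatorname{Re}z$. The sweeps are independent, so $\mathbb Ex^k=\operatorname{Re}(\zeta^kz)$. By Jensen's inequality,

$$\mathbb EF(x^k)\ge F(\mathbb Ex^k)=|\zeta|^{2k}F(x^0)\ge(1-C/d)^{2k}F(x^0).\qquad■$$
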